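# A multilevel smoothing active set method with optimal evaluation complexity for linearly constrained non-Lipschitz composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a function $\Theta+\Phi\circ h$ that is bounded below on a polyhedron. Here $\Theta$ and the nonlinear map $h$ have Lipschitz derivatives, $h$ has a bounded Jacobian, and $\Phi$ is Hölder continuous of order $p\in(0,1)$. Zhang and Chen showed that the accumulation points of their smoothing active set method are stationary in a sense that depends on the smoothing function. We modify their method and, for this class, strengthen their theorem in two ways. First, their stopping test is met to accuracy $\epsilon$ within $O(\epsilon^{p-3})$ evaluations of $\Theta$, $h$ and their first derivatives. Second, for $\ell_p$ penalties with $p>1/2$, every accumulation point is a KKT point and a Fréchet stationary point of the original problem, without any constraint qualification. We prove that the order $\epsilon^{p-3}$ is optimal among dimension-free bounds for deterministic methods. In the same model, with unrestricted work between evaluations, approaching an approximate stationary point of the unsmoothed problem takes order $\epsilon^{-2p/(2p-1)}$ evaluations if $p>1/2$, and admits no polynomial bound if $p\le1/2$.

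**Key words.** Non-Lipschitz, composite optimization, smoothing active set method, KKT point, evaluation complexity

**AMS subject classifications.** 65K10, 90C26, 90C46, 90C60

## 1. Introduction

Smoothing makes active set methods available for objective functions that are not Lipschitz continuous. Zhang and Chen [15] replace a continuous function $f$ by a smoothing function $\tilde f(\cdot,\mu)$, and run an active set method on a polyhedron $\Omega$ until the projected gradient is at most a fixed multiple of $\mu$. We take that multiple to be one, so their test is

$$\|\nabla_\Omega\tilde f(x,\mu)\|\le\mu. \tag{1.1}$$

They then reduce $\mu$ and repeat. Their main result [15, Theorem 3.5] says that each accumulation point $x^*$ is *stationary associated with $\tilde f$*:

$$\liminf_{x\to x^*,\ x\in\Omega,\ \mu\downarrow0}\langle\nabla_x\tilde f(x,\mu),x-z\rangle\le0\quad\text{for all }z\in\Omega. \tag{1.2}$$

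No rate is given. Limiting stationarity for the original problem is obtained for the nonnegative $\ell_2-\ell_p$ model [15, Theorem 3.7].

When the non-Lipschitz terms have nonlinear arguments, points that pass (1.1) can converge to a point with a feasible direction of linear descent; see Example 1. Multiplier rules for non-Lipschitz problems are usually derived under a qualification condition [8, 10]. For $\ell_p$ penalties with $p>1/2$, the existence of multipliers at local minimizers belongs to the theory of lower order exact penalties of Yang and Meng [14]. That theory does not say how to reach such a point by solving smooth problems locally.

Complexity bounds are known for several classes. Liu et al. [11] obtained $O(\epsilon^{p-4})$ iterations for composite $\ell_p$ terms with affine arguments on a polyhedron. For linear arguments and a different criticality measure, Chen, Toint and Wang [5] obtained $O(\epsilon^{-2})$ first-order evaluations. For nonlinear arguments, the best bound we know is the $O(\epsilon^{p-4})$ bound of Wang and Chen [13], proved for the analogue of (1.1) on a compact manifold. We know of no matching lower bound for that class.

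This paper treats the problem

$$\min\ f(x):=\Theta(x)+\Phi(h(x))\quad\text{s.t.}\quad x\in\Omega, \tag{1.3}$$

where $\Omega\subseteq\mathbb R^n$ is a nonempty polyhedron, $\Theta:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$ are continuously differentiable, and $\Phi$ is a known function. The main example is the composite $\ell_p$ model

$$\min\ \Theta(x)+\sum_{i=1}^q\operatorname{dist}(h_i(x),K_i)^p\quad\text{s.t.}\quad x\in\Omega, \tag{1.4}$$

where the $h_i$ are blocks of $h$ and the $K_i$ are nonempty polyhedra. It covers the terms $|h_i|^p$, $\|h_i\|^p$ and $\max\{h_i,0\}^p$, and in particular the $\ell_2-\ell_p$ model. The class (1.3) is narrower than the class of all continuous functions in [15, Theorem 3.5].

In section 2 we apply the active set method to linearized models of the smoothed problem. In section 3 we let $\mu$ decrease, and retest all earlier values of $\mu$ before each new one is used. The resulting method keeps the conclusion (1.2) and meets (1.1) with $\mu\le\epsilon$ in $O(\epsilon^{p-3})$ evaluations. For (1.4) with $p>1/2$, all its accumulation points are KKT points, although the subproblems are solved only to approximate stationarity. We also bound the cost of approaching an approximate stationary point of $f$ itself; that bound needs approximate global solutions of the subproblems. Section 4 shows that both exponents are optimal for deterministic methods in unrestricted dimension, already for $f=\Theta+|h|^p$ with scalar $h$.

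We use the following notation. The Jacobian of $h$ is $J$. An *evaluation* returns $\Theta,\nabla\Theta,h$ and $J$ at one point of $\Omega$. The tangent and normal cones are $T_\Omega(x)$ and $N_\Omega(x)$, the projection is $P_\Omega$, and the indicator function is $\iota_\Omega$. The projected gradient of a smooth function $F$ is $\nabla_\Omega F(x)=P_{T_\Omega(x)}[-\nabla F(x)]$. Its norm equals $\operatorname{dist}(-\nabla F(x),N_\Omega(x))$. The Fréchet subdifferential is $\hat\partial$. We write $t_\pm=\max\{\pm t,0\}$, componentwise for vectors. For a polyhedron $K$ and $x^*\in K$,

$$N_K(x)\subseteq N_K(x^*)\quad\text{for all }x\in K\text{ close to }x^*. \tag{1.5}$$

## 2. A linearized active set method for the smoothed problem

The following assumption is in force in sections 2 and 3.

**Assumption 2.1.** There are $p\in(0,1)$, $L\ge1$ and $\kappa>0$ with these properties.

(a) On $\Omega$, the maps $\nabla\Theta$ and $J$ are $L$-Lipschitz and $\|J\|\le L$. Moreover $f_*:=\inf_\Omega f>-\infty$.

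(b) For each $\mu\in(0,1]$ we have a differentiable function $\tilde\Phi(\cdot,\mu)$ on $\mathbb R^l$ whose gradient is $\kappa\mu^{p-2}$-Lipschitz, and

$$|\tilde\Phi(v,\mu)-\Phi(v)|\le\kappa\mu^p,\qquad\|\nabla\tilde\Phi(v,\mu)\|\le\kappa\mu^{p-1}\quad\text{for all }v.$$

Every $\Phi$ that is Hölder continuous of order $p$ satisfies (b), by convolution with a smooth kernel of radius $\mu$. An explicit choice for (1.4) is given in subsection 3.1. We put $\tilde f(x,\mu)=\Theta(x)+\tilde\Phi(h(x),\mu)$.

### 2.1. Structure of the method

The gradient of $\tilde f(\cdot,\mu)$ has a Lipschitz constant of order $\mu^{p-2}$. Linearizing $\Theta$ and $h$ while keeping $\tilde\Phi$ causes an error whose constant is only of order $\mu^{p-1}$. This is the prox-linear idea, whose complexity for convex outer functions is analyzed in [4, 7]. Define $M_\mu=L(1+\kappa)\mu^{p-1}$ and

$$Q_{x,\mu}(y)=\Theta(x)+\nabla\Theta(x)^\top(y-x)+\tilde\Phi\big(h(x)+J(x)(y-x),\mu\big)+M_\mu\|y-x\|^2.$$

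A *$\mu$-step from $x\in\Omega$* is any $y\in\Omega$ such that

$$Q_{x,\mu}(y)\le Q_{x,\mu}(x)=\tilde f(x,\mu),\qquad\|\nabla_\Omega Q_{x,\mu}(y)\|\le\mu/2. \tag{2.1}$$

For a continuously differentiable function with bounded level sets on $\Omega$, the active set method of [15, Algorithm 2.1] is feasible and monotone, and its projected gradients tend to zero along a subsequence [15, Theorem 2.2]. Since $Q_{x,\mu}$ is coercive, that method finds a $\mu$-step in finitely many iterations. So does the projected gradient method [2]; see Remark 2.4. Neither needs any evaluation beyond the one at $x$.

**Algorithm 2.1** (Linearized active set method).

1. Given $x\in\Omega$ and $\mu\in(0,1]$.
2. While $\|\nabla_\Omega\tilde f(x,\mu)\|>\mu$, replace $x$ by a $\mu$-step from $x$.
3. Return $x$.

### 2.2. Convergence analysis

**Lemma 2.2.** *Let $x,y\in\Omega$ and $d=y-x$. Then*

$$\tilde f(y,\mu)+\tfrac12M_\mu\|d\|^2\le Q_{x,\mu}(y)\le\tilde f(y,\mu)+\tfrac32M_\mu\|d\|^2. \tag{2.2}$$

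*If $y$ is a $\mu$-step from $x$, then*

$$\tilde f(y,\mu)\le\tilde f(x,\mu)-\tfrac12M_\mu\|d\|^2, \tag{2.3}$$

$$\|\nabla_\Omega\tilde f(y,\mu)\|\le\frac\mu2+3M_\mu\|d\|+\frac{M_\mu^2\|d\|^2}{2\mu}. \tag{2.4}$$

*Proof.* Put $v=h(x)+J(x)d$, so that $\|h(y)-v\|\le\frac L2\|d\|^2$. The two linearizations change $\tilde f(y,\mu)$ by at most $\frac L2(1+\kappa\mu^{p-1})\|d\|^2\le\frac12M_\mu\|d\|^2$. This gives (2.2), and (2.3) follows from (2.1). Next,

$$\begin{aligned}\nabla_x\tilde f(y,\mu)-\nabla Q_{x,\mu}(y)={}&\nabla\Theta(y)-\nabla\Theta(x)+(J(y)-J(x))^\top\nabla\tilde\Phi(h(y),\mu)-2M_\mu d\\&+J(x)^\top\big(\nabla\tilde\Phi(h(y),\mu)-\nabla\tilde\Phi(v,\mu)\big).\end{aligned}$$

The first line on the right has norm at most $3M_\mu\|d\|$. The second has norm at most $\frac12L^2\kappa\mu^{p-2}\|d\|^2\le M_\mu^2\|d\|^2/(2\mu)$. Projection onto $T_\Omega(y)$ is nonexpansive, so (2.4) follows. ∎

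**Theorem 2.3.** *Started at $w\in\Omega$, Algorithm 2.1 does not increase $\tilde f(\cdot,\mu)$ and stops after at most*

$$1+128L(1+\kappa)\big(f(w)-f_*+2\kappa\mu^p\big)\mu^{p-3}$$

*steps.*

*Proof.* If a step has $M_\mu\|d\|\le\mu/8$, the right side of (2.4) is less than $\mu$, and the algorithm stops. By (2.3), every other step decreases $\tilde f(\cdot,\mu)$ by at least $\mu^2/(128M_\mu)$. The total decrease is at most $f(w)-f_*+2\kappa\mu^p$. ∎

*Remark 2.4.* The saving is in evaluations, but the order of the remaining work does not grow. The gradient of $Q=Q_{x,\mu}$ has Lipschitz constant $\Lambda=L^2\kappa\mu^{p-2}+2M_\mu$. The iteration $y^+=P_\Omega[y-\nabla Q(y)/\Lambda]$ satisfies

$$Q(y)-Q(y^+)\ge\tfrac\Lambda2\|y^+-y\|^2,\qquad\|\nabla_\Omega Q(y^+)\|\le2\Lambda\|y^+-y\|.$$

Started at $x$, it therefore gains at least $\mu^2/(32\Lambda)$ per iteration until (2.1) holds. By (2.2), $\tilde f(\cdot,\mu)$ decreases by at least the sum of these gains. Hence Algorithm 2.1 can be run with $O(\mu^{p-4})$ projections in total.

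## 3. Multilevel smoothing active set method

A small smoothing parameter can hide a descent direction that a larger one reveals. We therefore try one step at every earlier level before working at the current one. Retesting in this way is in the spirit of the enlarged active sets of Pang, Razaviyayn and Alvarado [12].

**Algorithm 3.1** (Multilevel smoothing active set method). Choose $x^0\in\Omega$ and let $\mu_k=2^{-k}$. For $k\ge0$:

1. For $j=0,\dots,k$, compute a $\mu_j$-step $z^{k,j}$ from $x^k$.
2. Let $w^k$ be a point of $\{x^k,z^{k,0},\dots,z^{k,k}\}$ with the least value of $f$.
3. Let $x^{k+1}$ be the output of Algorithm 2.1 started at $w^k$ with $\mu=\mu_k$.

**Theorem 3.1.** *Suppose Assumption 2.1 holds, and put $\Delta=f(x^0)-f_*+2\kappa/(1-2^{-p})$.*

*(a) The pair $(x^{k+1},\mu_k)$ satisfies (1.1), and is computed with at most*

$$(k+2)^2+171L(1+\kappa)\Delta\,\mu_k^{p-3}$$

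*evaluations in total. Thus (1.1) holds with some $\mu\le\epsilon$ after $O(\epsilon^{p-3})$ evaluations.*

*(b) If $f$ has bounded level sets on $\Omega$, then $\{x^k\}$ is bounded. Every accumulation point $x^*$ satisfies (1.2).*

*(c) For every accumulation point $x^*$ and all large $j$, there is $v^j$ with $\|v^j-h(x^*)\|\le3\sqrt{L\mu_j}$ and*

$$\operatorname{dist}\Big(-\nabla\Theta(x^*)-J(x^*)^\top\nabla\tilde\Phi(v^j,\mu_j),\ N_\Omega(x^*)\Big)\le6(1+\kappa)\sqrt L\,\mu_j^{p-1/2}. \tag{3.1}$$

In (3.1) the Jacobian is taken at $x^*$ itself, although the vectors $\nabla\tilde\Phi(v^j,\mu_j)$ may be unbounded. This is what removes the need for a qualification condition when $p>1/2$.

*Proof.* Let $\delta_k=f(x^k)-f(w^k)\ge0$. Since Algorithm 2.1 is monotone,

$$f(x^{k+1})\le f(x^k)-\delta_k+2\kappa\mu_k^p. \tag{3.2}$$

Hence $f(w^k)-f_*+2\kappa\mu_k^p\le\Delta$. By Theorem 2.3, iteration $k$ uses at most $k+2+128L(1+\kappa)\Delta\mu_k^{p-3}$ new evaluations. Summing, with $\sum_{i\le k}\mu_i^{p-3}\le\frac43\mu_k^{p-3}$, proves (a).

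By (3.2) the iterates stay in a level set of $f$. For $z\in\Omega$, the test (1.1) gives

$$\langle\nabla_x\tilde f(x^{k+1},\mu_k),x^{k+1}-z\rangle\le\mu_k\|x^{k+1}-z\|.$$

Passing to the limit, as in [15], proves (b).

For (c), note that (3.2) implies $\sum_k\delta_k<\infty$. Given $j$, we can therefore choose $k=k(j)\ge j$ with

$$\delta_k\le2\mu_j^p,\qquad\|x^k-x^*\|\le\sqrt{\mu_j/L}.$$

Write $z=z^{k,j}$, $d=z-x^k$ and $M=M_{\mu_j}$. By (2.3) and the choice of $w^k$,

$$\tfrac12M\|d\|^2\le f(x^k)-f(z)+2\kappa\mu_j^p\le\delta_k+2\kappa\mu_j^p\le2(1+\kappa)\mu_j^p.$$

Thus $\|d\|\le2\sqrt{\mu_j/L}$, and $v^j=h(x^k)+J(x^k)d$ is within $3\sqrt{L\mu_j}$ of $h(x^*)$.

For large $j$, (1.5) gives $N_\Omega(z)\subseteq N_\Omega(x^*)$. With $\lambda^j=\nabla\tilde\Phi(v^j,\mu_j)$, condition (2.1) then yields

$$\operatorname{dist}\big(-\nabla\Theta(x^k)-J(x^k)^\top\lambda^j-2Md,\ N_\Omega(x^*)\big)\le\mu_j/2.$$

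Replacing $x^k$ by $x^*$ changes the first argument by at most $L(1+\|\lambda^j\|)\|x^k-x^*\|\le M\|x^k-x^*\|$. So the left side of (3.1) is at most $\mu_j/2+5M\sqrt{\mu_j/L}$, which proves (3.1). ∎

We next consider a measure of accuracy that does not refer to a smoothing function.

**Definition 3.2.** A point $x\in\Omega$ is *$\epsilon$-near-stationary* if some $\hat x\in\Omega$ satisfies $\|\hat x-x\|\le\epsilon$ and $\operatorname{dist}(0,\hat\partial(f+\iota_\Omega)(\hat x))\le\epsilon$.

The following upper bound uses the argument of Drusvyatskiy, Ioffe and Lewis [6] for Taylor-like models. The new point is its optimality, proved in section 4.

**Proposition 3.3.** *Suppose Assumption 2.1 holds with $p>1/2$, and that each $Q_{x,\mu}$ is minimized globally over $\Omega$ to within $\mu^p$. Then, for $\epsilon\in(0,1]$, an $\epsilon$-near-stationary point can be found with $O(\epsilon^{-2p/(2p-1)})$ evaluations.*

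*Proof.* Fix $\mu$ by $8(1+\kappa)\sqrt L\,\mu^{p-1/2}=\epsilon$. At the current point $x$, compute $y\in\Omega$ with $Q_{x,\mu}(y)\le\min_\Omega Q_{x,\mu}+\mu^p$. Move to $y$ if $Q_{x,\mu}(y)\le\tilde f(x,\mu)-\mu^p$, and stop otherwise. By (2.2), there are at most $\Delta\mu^{-p}=O(\epsilon^{-2p/(2p-1)})$ moves.

At the last point $x$, (2.2) gives

$$f(y)+\tfrac32M_\mu\|y-x\|^2\ge f(x)-2(1+\kappa)\mu^p\quad\text{for all }y\in\Omega.$$

Let $\hat x$ minimize $f+2M_\mu\|\cdot-x\|^2$ over $\Omega$. The minimum is at most $f(x)$, so $\|\hat x-x\|\le2\sqrt{\mu/L}\le\epsilon$. The vector $4M_\mu(x-\hat x)$ belongs to $\hat\partial(f+\iota_\Omega)(\hat x)$ and has norm at most $\epsilon$. ∎

### 3.1. Composite $\ell_p$ optimization model

For (1.4) we use the function $s_\mu$ of [15], which equals $t^2/(2\mu)+\mu/2$ for $|t|<\mu$ and $|t|$ otherwise. Let

$$\tilde\Phi(v,\mu)=\sum_{i=1}^q s_\mu(\operatorname{dist}(v_i,K_i))^p. \tag{3.3}$$

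With $\rho=\operatorname{dist}(v_i,K_i)$, the $i$th term has the form $\vartheta(\rho^2)$, where $\vartheta$ is continuously differentiable and

$$0\le\vartheta'(\rho^2)\le C_p\max\{\rho,\mu\}^{p-2},\qquad|\vartheta''(\rho^2)|\le C_p\max\{\rho,\mu\}^{p-4}\quad(\rho\ne\mu).$$

The gradient of $\rho^2$ is $2(v_i-P_{K_i}[v_i])$, which is 2-Lipschitz and has norm $2\rho$. Also $|s_\mu(\rho)^p-\rho^p|\le\mu^p$. Hence Assumption 2.1(b) holds, with $\kappa$ depending only on $p$ and $q$.

For $x^*\in\Omega$, let $J_i$ be the Jacobian of $h_i$ and put

$$\mathcal Z=\{i:h_i(x^*)\in K_i\},\qquad f_0=\Theta+\sum_{i\notin\mathcal Z}\operatorname{dist}(h_i,K_i)^p.$$

The function $f_0$ is differentiable at $x^*$. We call $x^*$ a *KKT point* of (1.4) if there are multipliers $\lambda_i\in N_{K_i}(h_i(x^*))$, $i\in\mathcal Z$, such that

$$-\nabla f_0(x^*)-\sum_{i\in\mathcal Z}J_i(x^*)^\top\lambda_i\in N_\Omega(x^*). \tag{3.4}$$

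**Theorem 3.4.** *Let Assumption 2.1(a) hold for (1.4). Suppose that $p>1/2$ or that $h$ is affine. Then every accumulation point $x^*$ of Algorithm 3.1 with the smoothing function (3.3) is a KKT point, and*

$$0\in\hat\partial f(x^*)+N_\Omega(x^*).$$

The new case is that of nonlinear $h$. Results for affine arguments can be found in [1, 11, 15].

*Proof.* There are sequences $v^j\to h(x^*)$ and $\nu_j\downarrow0$ such that $\lambda^j=\nabla\tilde\Phi(v^j,\nu_j)$ satisfies

$$\operatorname{dist}\big(-\nabla\Theta(x^*)-J(x^*)^\top\lambda^j,\ N_\Omega(x^*)\big)\to0.$$

For $p>1/2$ this is Theorem 3.1(c). For affine $h$ it follows from (1.1) and (1.5), since $J$ is constant.

If $i\notin\mathcal Z$, the block $\lambda_i^j$ converges to the gradient of $\operatorname{dist}(\cdot,K_i)^p$ at $h_i(x^*)$. If $i\in\mathcal Z$, it is a nonnegative multiple of $v_i^j-P_{K_i}[v_i^j]$. By (1.5) it then lies in $N_{K_i}(h_i(x^*))$ for large $j$. Therefore $-\nabla f_0(x^*)$ lies in the closure of

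$$\sum_{i\in\mathcal Z}J_i(x^*)^\top N_{K_i}(h_i(x^*))+N_\Omega(x^*).$$

This cone is polyhedral, hence closed, and (3.4) follows.

For $i\in\mathcal Z$ and $y$ near $x^*$, the inequality $p<1$ gives

$$\operatorname{dist}(h_i(y),K_i)^p\ge\|\lambda_i\|\operatorname{dist}(h_i(y),K_i)\ge\lambda_i^\top(h_i(y)-h_i(x^*)).$$

Thus $f_0+\sum_{i\in\mathcal Z}\lambda_i^\top(h_i-h_i(x^*))$ is a local minorant of $f$ that agrees with $f$ at $x^*$. Its gradient at $x^*$ belongs to $\hat\partial f(x^*)$, and (3.4) completes the proof. ∎

The test (1.1) alone does not give this conclusion, and the threshold $1/2$ for the KKT conditions is exact.

**Example 1.** Let $f(x)=-x_2+|x_1x_2|^p$ on $[-1,1]^2$, and put $\phi=s_\mu^p$ and $t=\mu^{(1-p)/4}$. We have $\phi'(0)=0$ and $\phi'(w)\ge p\mu^{p-2}w$ on $[0,\mu]$. So for small $\mu$ there is $w\in(0,\mu^{2-p}/(pt)]$ with $\phi'(w)=1/t$. At $x=(t,w/t)$ the gradient of $\tilde f(\cdot,\mu)$ is $(w/t^2,0)$, whose norm is at most $\mu t/p$. These points pass (1.1) for small $\mu$ and converge to the origin. Yet $f(0,x_2)=-x_2$.

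**Example 2.** Let $p\le1/2$ and $f(x)=px+|x^2|^p$ on $[-1,1]$. For $x\neq0$, the derivative $f'(x)$ has the sign of $x$. At $x=0$, condition (3.4) reads $p=0$. So this problem has no KKT point.

## 4. Lower complexity bounds

Let $\mathcal P$ be the class of problems (1.3) in which $f=\Theta+|h|^p$ with scalar $h$, the set $\Omega$ is a half-space containing $x^0=0$, Assumption 2.1(a) holds with $L=1$, the level sets are bounded, and $f(0)-f_*\le1$. The smoothing function is (3.3).

A deterministic algorithm knows $n,\Omega,p$ and $\epsilon$, and chooses each evaluation point as an arbitrary function of the earlier answers. Its output counts as an evaluation point.

**Theorem 4.1.** *Let $p\in(0,1)$.*

*(a) There is $c>0$ such that the following holds for all small $\epsilon$. For every deterministic algorithm, some problem in $\mathcal P$ satisfies $\|\nabla_\Omega\tilde f(x,\mu)\|>\epsilon$ for all $\mu\in(0,\epsilon]$ at each of the first $c\,\epsilon^{p-3}$ evaluation points $x$.*

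*(b) Let $\alpha\in(1/2,1)$ with $\alpha\ge p$. There is $c>0$ such that the following holds for all small $\epsilon$. For every deterministic algorithm, there is a problem in $\mathcal P$ for which none of the first $c\,\epsilon^{-2\alpha/(2\alpha-1)}$ evaluation points is $\epsilon$-near-stationary.*

*In both cases the dimension is of the same order as the stated number of evaluations.*

Part (a) matches Theorem 3.1(a). For $p>1/2$, part (b) with $\alpha=p$ matches Proposition 3.3. For $p\le1/2$ we may let $\alpha\downarrow1/2$, so no dimension-free polynomial bound holds for near-stationarity. Kornowski and Shamir [9] proved a related impossibility result for general Lipschitz functions.

### 4.1. Structure of the hard function

We use the zero-chain and resisting oracle technique of Carmon et al. [3], with a different chain. Increasing a variable $s$ lowers the objective. Once $s$ passes $k$, however, a penalty is charged unless a hidden coordinate $y_k$ keeps up with a threshold $a_k(s)$. The thresholds grow on all dyadic scales, so that running ahead of the discovered coordinates does not lead to a stationary point.

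Fix $\alpha\in(1/2,1)$ and let $\beta=1/(2\alpha)\in(1/2,1)$. Below, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $p$, and $\asymp$ means equality up to such constants.

For an integer $k\ge1$, let $e_k$ be the largest power of two dividing $k$. Let $k^+$ be the least integer $j>k$ with $e_j=2e_k$. Then $k^+-k\in\{e_k,3e_k\}$, so each integer equals $k^+$ for at most two values of $k$. Put

$$r_k=s-k,\qquad a_k(s)=\int_0^{(r_k)_+}(1+r)^{\beta-1}\Big(1-\frac r{16e_k}\Big)_+dr.$$

We call $k$ *started* if $r_k>0$. A started index is *young* if $r_k\le1$, *growing* if $1<r_k\le8e_k$, and *old* if $r_k>8e_k$. For started $k$,

$$a_k\asymp\min\{r_k,\ r_k^\beta,\ e_k^\beta\},\qquad\text{and}\qquad a_k'\asymp r_k^{\beta-1}\ \text{ if }k\text{ is growing}. \tag{4.1}$$

Suppose $0<r_k<16e_k$ and $2^i\le1+r_k<2^{i+1}$. Then $e_k\ge2^{i-4}$, so for each $i\geq 0$ there are at most 16 such indices. Each has $(a_k')^2+a_k|a_k''|\le C(1+r_k)^{2\beta-2}$. Summing geometric series gives

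$$\sum_{k\text{ started}}\big((a_k')^2+a_k|a_k''|\big)\le C,\qquad\sum_{k\text{ growing},\ r_k\le R}a_k^2\le CR^{2\beta}, \tag{4.2}$$

where $a_k''$ denotes the right derivative of $a_k'$.

The *partner* of a young index $k\ge2$ is $k-1$, which is growing. The partner of an old index $k$ is $j=k^+$. It has $r_j>5e_j/2$, so it is not young and $a_j\asymp e_j^\beta$. By (4.1), there is a constant $\delta\in(0,1]$ such that

$$a_j\ge4\delta a_k\quad\text{whenever }j\text{ is the partner of }k. \tag{4.3}$$

Define

$$\chi(t)=(1-t_+^2)_+^2,\qquad\zeta(t)=\tfrac14\big(1-\chi(t/\delta)\big).$$

Both functions have Lipschitz derivatives, which vanish for $t\le0$. The function $\zeta$ increases from $0$ to $1/4$ on $[0,\delta]$ and is constant on either side.

Let $T$ be a large power of two and $y\in\mathbb R^{4T}$. For started $k\le T$, set

$$t_k=\frac{y_k}{a_k}+\zeta\Big(\frac{y_{k-1}}{a_k}\Big)+\zeta\Big(\frac{y_{k^+}}{a_k}\Big),\qquad\psi_k(s,y)=a_k^2\,\chi(t_k).$$

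For $k=1$ the middle term of $t_k$ is defined to be $1/4$. If $k$ is not started, set $\psi_k=0$. Finally, let

$$W(s,y)=\|y_-\|^2+\sum_{k=1}^T\psi_k(s,y).$$

**Lemma 4.2.** *(a) The function $W$ is differentiable, $\nabla W$ is $C$-Lipschitz, and each summand of $W$ is nonincreasing in every $y_j$. There is a constant $C_0$ with $0\le W-\|y_-\|^2\le C_0T^{2\beta}$.*

*(b) If $i\ge1$ and $y_j=0$ for all $j\ge i$, then $\partial W/\partial y_j=0$ for all $j>i$.*

*(c) At each point with $s\le T$, at least one of the following holds:*

$$\partial_sW\ge c(1+W)^{1-\alpha}, \tag{4.4}$$

$$\|\nabla_yW\|\ge c\max\{\sqrt W,\ \partial_sW\}. \tag{4.5}$$

*Proof.* (a) Write $\psi_k=a_k^2\varphi(\xi)$, where $\xi=(y_k,y_{k-1},y_{k^+})/a_k$ and $\varphi(\xi)=\chi(\xi_1+\zeta(\xi_2)+\zeta(\xi_3))$. For $k=1$ take $\xi_2$ to be the constant $1$.

The function $\varphi$ is bounded and has a bounded Lipschitz gradient. Each $\partial_i\varphi$ vanishes unless $|\xi_i|\le1$. Hence $(a,u)\mapsto a^2\varphi(u/a)$, for $a>0$, has first derivatives of size $O(a)$ and bounded second derivatives almost everywhere. It follows that $\psi_k$ is continuously differentiable, also across $s=k$, and has a Lipschitz gradient. Its second derivative in a direction $(\sigma,z)$ is almost everywhere bounded in absolute value by

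$$C\big[((a_k')^2+a_k|a_k''|)\sigma^2+z_k^2+z_{k-1}^2+z_{k^+}^2\big],$$

with $z_0=0$. Each $y_j$ occurs in at most four of the $\psi_k$. So (4.2) shows that $\nabla W$ is $C$-Lipschitz.

Monotonicity follows from that of $\chi$ and $\zeta$. Since $2\beta>1$,

$$\sum_k\psi_k\le C\sum_{k\le T}e_k^{2\beta}\le C\sum_{2^i\le T}\frac T{2^i}\,2^{2\beta i}\le C_0T^{2\beta}.$$

(b) Let $j>i$. If $j\le T$ is started, then $t_j=0$ and $\chi'(t_j)=0$. Elsewhere $y_j$ enters only through $\zeta$ and $(y_j)_-^2$, whose derivatives vanish at zero.

(c) We proceed in three steps.

*Step 1: the derivative in $s$.* For started $k$,

$$\partial_s\psi_k=a_ka_k'\Big[2\chi(t_k)+|\chi'(t_k)|\big(\xi_1+\xi_2\zeta'(\xi_2)+\xi_3\zeta'(\xi_3)\big)\Big].$$

The terms $\xi_i\zeta'(\xi_i)$ are nonnegative and bounded, and $t_k-\frac12\le\xi_1\le t_k$. For $0<t<\frac12$,

$$|\chi'(t)|(\tfrac12-t)=4t(\tfrac12-t)(1-t^2)\le\tfrac14(1-t^2)\le\chi(t).$$

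Also $|\chi'|\le4\sqrt\chi$, and $\chi'$ vanishes outside $(0,1)$. Therefore

$$a_ka_k'\chi(t_k)\le\partial_s\psi_k\le Ca_k'\sqrt{\psi_k}. \tag{4.6}$$

By (4.2) and the Cauchy–Schwarz inequality,

$$0\le\partial_sW\le C\sqrt W. \tag{4.7}$$

*Step 2: terms controlled by $\nabla_yW$.* Call a started index $k$ *flat* if $t_k<1/8$ and $y_k>-a_k/8$. Put

$$E=W-\sum_{k\text{ flat}}\psi_k.$$

Consider a started index $k$ that is not flat. If $y_k\le-a_k/8$, then $\psi_k\le64(y_k)_-^2$. If $t_k\ge1/8$, then $|\partial\psi_k/\partial y_k|\ge\frac12\sqrt{\psi_k}$. By the monotonicity in (a), there is no cancellation in $\partial W/\partial y_k$. Hence

$$E\le C\|\nabla_yW\|^2. \tag{4.8}$$

*Step 3: flat terms.* If $k$ is flat, the two $\zeta$ terms in $t_k$ sum to less than $1/4$. Thus $k\neq1$, and both $y_{k-1}$ and $y_{k^+}$ are less than $\delta a_k$. Suppose in addition that $k$ has a partner $j$. Then $j$ is started, so $j<s\le T$. By (4.3), $y_j<a_j/4$ and $t_j<3/4$. Consequently

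$$\psi_j\ge\chi(3/4)\,a_j^2\quad\text{if }j\text{ is the partner of a flat index}. \tag{4.9}$$

Starting at a flat index, pass to successive partners until the current index is growing or is not flat. A young index stops after one move, and all other moves increase the index, so the process ends. Call the last index *terminal*.

We claim that, for each terminal $j$, the sum of $a_k^2$ over the flat $k$ that end at $j$ is at most $Ca_j^2$. The index $j$ itself and the unique young index each contribute at most $Ca_j^2$, by (4.3). If an old index ends at $j$, then $a_j\asymp e_j^\beta$. At most $2^i$ old indices reach $j$ in $i$ moves, and each has $a_k^2\le C2^{-2\beta i}e_j^{2\beta}$. The series $\sum_i2^{(1-2\beta)i}$ converges, which proves the claim.

By (4.9), the sum of $a_j^2$ over the terminal indices that are not flat is at most $CE$. The other terminal indices are flat and growing. Let $R$ be the largest $r_j$ among flat growing indices, with $R=0$ if there are none. Then (4.2) gives

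$$W\le C(E+R^{2\beta}).$$

If $E\ge R^{2\beta}$, then (4.7) and (4.8) give (4.5). Otherwise $R>1$ and $1+W\le CR^{2\beta}$. Apply (4.6) and (4.1) to the index with $r_j=R$. This gives $\partial_sW\ge cR^{2\beta-1}$. Since $2\beta-1=2\beta(1-\alpha)$, we obtain (4.4). ∎

**Lemma 4.3.** *There are constants $\gamma,c_0\in(0,1]$ such that, for large $T$, the function $G=(1+W)^\alpha-\gamma s$ on $S=\{(s,y):s\le T\}$ satisfies*

$$\|\nabla_SG(s,y)\|\ge c_0\quad\text{whenever }y_{T/2}\le c_0T^\beta.$$

*Proof.* Let $U=(1+W)^\alpha$. Choose $\gamma$ so small that (4.4) implies $\partial_sU\ge2\gamma$. In that case $\partial_sG\ge\gamma$, and decreasing $s$ is always feasible.

Suppose now that (4.5) holds. If $s<T$, then either $\partial_sG\le-\gamma/2$, or $\partial_sU>\gamma/2$ and hence $\|\nabla_yG\|\ge c\gamma/2$.

If $s=T$, then $a_{T/2}\asymp T^\beta$. For small $c_0$, the hypothesis gives $t_{T/2}\le3/4$, so $W\ge1$ for large $T$. Since $\alpha>1/2$,

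$$\|\nabla_yG\|\ge c(1+W)^{\alpha-1}\sqrt W\ge c/\sqrt2.$$

In every case the assertion holds after decreasing $c_0$. ∎

### 4.2. Proof of Theorem 4.1

For (b), use the given $\alpha$ and put $\theta=0$. For (a), put

$$\theta=\epsilon,\qquad\beta=\frac{2-p}{3-p},\qquad\alpha=\frac1{2\beta}.$$

Then $\alpha\in(1/2,1)$, and $\alpha\ge p$ because $(1-p)(3-2p)\ge0$. In both cases the claimed exponent of $1/\epsilon$ equals $1/(1-\beta)$.

*Scaling and truncation.* For $(\sigma,z)\in\mathbb R\times\mathbb R^{4T}$, let

$$w(\sigma,z)=T^{-2\beta}\big(1+W(T^\beta\sigma,T^\beta z)\big).$$

This function is nonnegative and has a $C$-Lipschitz gradient, so $\|\nabla w\|^2\le Cw$. Fix a nondecreasing $C^2$ function $\pi$ that is the identity on $[0,C_0+2]$ and is constant on $[C_0+3,\infty)$. Then $V=\pi(w)$ satisfies

$$T^{-2\beta}\le V\le C,\qquad\|\nabla V\|^2\le CV,\qquad\nabla V\text{ is }C\text{-Lipschitz}. \tag{4.10}$$

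On $S'=\{(\sigma,z):\sigma\le T^{1-\beta}\}$, define

$$g=V^\alpha-\gamma T^{\beta-1}\sigma+\tfrac12\|z_-\|^2.$$

Both $V^\alpha$ and $\|z_-\|^2$ are nonincreasing in each $z_j$, so their gradients do not cancel. Where $w\le C_0+2$, the first two terms of $g$ have gradient $T^{\beta-1}\nabla G(T^\beta\sigma,T^\beta z)$. Where $w>C_0+2$, Lemma 4.2(a) gives $\|z_-\|\ge1$, and hence $\|\nabla_zg\|\ge1$. By Lemma 4.3,

$$\|\nabla_{S'}g(\sigma,z)\|\ge c_0T^{\beta-1}\quad\text{whenever }z_{T/2}\le c_0. \tag{4.11}$$

*The problems.* Let $\eta\in(0,1/2]$ be a small constant. Let $T$ be the largest power of two with $\eta c_0T^{\beta-1}\ge3\epsilon$. Then $T$ has order $\epsilon^{-1/(1-\beta)}$, and $T\le\epsilon^{-1/(1-\beta)}$.

Take orthonormal vectors $u_1,\dots,u_{4T}\in\mathbb R^{5T}$. For $x=(\sigma,x')\in\mathbb R\times\mathbb R^{5T}$, put $z_j=u_j^\top x'$. Define $\Omega=\{x:\sigma\le T^{1-\beta}\}$ and

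$$\Theta(x)=\eta\big(\tfrac12\|z_-\|^2-\gamma T^{\beta-1}\sigma\big)+\epsilon\sqrt{1+\|x\|^2},\qquad h(x)=\Xi(V(\sigma,z)),$$

where $\Xi(v)=(\theta^p+\eta v^\alpha)^{1/p}$. Then

$$f=\Theta+|h|^p=\theta^p+\eta g+\epsilon\sqrt{1+\|x\|^2}.$$

We check that this problem belongs to $\mathcal P$. Differentiation gives

$$v|\Xi''(v)|\le C\Xi'(v),\qquad\Xi'(v)\le C\eta\big(\theta^{1-p}v^{\alpha-1}+v^{\alpha/p-1}\big).$$

On the range of $V$, the term $v^{\alpha/p-1}$ is bounded because $\alpha\ge p$. The term $\theta^{1-p}v^{\alpha-1}$ vanishes in case (b). In case (a) it is at most

$$\epsilon^{1-p}T^{2\beta-1}\le\epsilon^{1-p}\,\epsilon^{-(2\beta-1)/(1-\beta)}=1.$$

With (4.10), this shows that $\|\nabla h\|\le C\eta$ and that $\nabla h$ is $C\eta$-Lipschitz. Moreover $\nabla\Theta$ is $(\eta+\epsilon)$-Lipschitz, $f(0)-f_*\le C\eta$, and $f$ is coercive on $\Omega$. The constants $C$ do not depend on $\eta$. So we can fix $\eta$ such that the problem lies in $\mathcal P$ for all small $\epsilon$.

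By (4.11) and the choice of $T$,

$$\|\nabla_\Omega f(x)\|\ge2\epsilon\quad\text{whenever }x\in\Omega\text{ and }u_{T/2}^\top x'\le c_0. \tag{4.12}$$

*The resisting oracle.* When the algorithm submits its $i$th point, $i\le T/2$, choose a unit vector $u_i$ orthogonal to $u_1,\dots,u_{i-1}$ and to the $x'$ parts of the first $i$ points. After $T/2$ points, choose the remaining $u_j$ orthogonal to all these vectors and to each other. The dimension $5T$ is large enough for this.

At the $i$th point, $z_j=0$ for all $j\ge i$. By Lemma 4.2(b), the answer there depends only on that point and on $u_1,\dots,u_i$. So the answers can be given in turn, and they are consistent with the final problem. Each of the first $T/2$ points has $u_{T/2}^\top x'=0$.

In case (a), $h\ge\epsilon$ everywhere. Hence $\tilde f(\cdot,\mu)=f$ for all $\mu\le\epsilon$, and (4.12) proves (a).

In case (b), $h>0$, so $f$ is continuously differentiable and $\operatorname{dist}(0,\hat\partial(f+\iota_\Omega)(x))=\|\nabla_\Omega f(x)\|$. By (4.12), this quantity is at least $2\epsilon$ at all feasible points within distance $c_0$ of the first $T/2$ evaluation points. For $\epsilon\le c_0$, this proves (b). ∎

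## 5. Concluding remarks

For composite problems satisfying Assumption 2.1, Algorithm 3.1 retains the convergence theorem of Zhang and Chen and meets their stopping test in $O(\epsilon^{p-3})$ evaluations. For the $\ell_p$ model with $p>1/2$, all its accumulation points are KKT points, with no qualification condition. The same value $p=1/2$ separates polynomial from superpolynomial evaluation complexity for near-stationarity.

The optimality statements concern evaluations by deterministic algorithms in unrestricted dimension. They do not cover randomized algorithms or arithmetic cost. It also remains open whether the bound in Proposition 3.3 can be attained without solving the subproblems globally.
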